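# A SHORT PROOF OF HARDNESS FOR CLUSTERING WITH TRIANGULAR POTENTIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Pacchiano and Williams showed that the most probable clustering in their model with triangular potentials cannot be found in polynomial time unless P = NP. Their hard instances use just two pair probabilities, $0$ and a constant $q>1/2$. We prove the theorem, with the same two values, by a short reduction from graph colouring. The cyclic shifts of one proper colouring give every item as many neighbours as it can have, so the most probable clustering must do the same. No large auxiliary clique or exchange argument is needed. The same instances show that approximate sampling from the model is also hard.*

## KEYWORDS

*Clustering, MAP Inference, Cluster Deletion, Graph Colouring*

## 1. INTRODUCTION

An investor who knows how likely each pair of assets is to behave alike must still turn these pairwise opinions into consistent groups. Pacchiano and Williams [1] do so with a graphical model whose *triangular potentials* enforce transitivity. Their main theorem is that finding the *maximum a posteriori* (MAP) clustering is NP-hard.

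The problem is familiar under other names. After taking logarithms it is weighted *correlation clustering* [2], and when the probabilities are restricted to $0$ and $q$ it is *cluster deletion* [3]. Both were already known to be NP-hard. Quoting either result would only move the difficulty elsewhere, so the question here is how little a direct proof needs.

One line of work, including [1], [4] and [5], joins a large clique to an instance of the clique problem and then analyses how an optimal clustering treats the added vertices. A second starts from partition into triangles [6]. There the counting is immediate, but one needs hardness on a restricted class of graphs. A third adds a single vertex [7, 8]. It is very short, but it requires the additional probability $\frac12$ and so does not recover the two-valued result.

This paper gives a proof of the two-valued result whose only optimisation step is a comparison of degrees. It combines two existing ideas. The first is the classical encoding of $k$-colourings of $G$ as independent sets in the Cartesian product of $G$ and $K_k$ [9]. The second is to cap the cluster size and ask whether every cluster reaches the cap, as in the triangle reductions. The closest argument we know is that of Bläsius, Katzmann and Wilhelm [10, Theorem 5], who treat a different, multiplicative objective by attaching a triangle to each vertex of a 3-colouring instance. Their construction could also be used here.

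Section 2 fixes the definitions and Section 3 recalls the earlier reductions for comparison. Section 4 contains the proof, which uses nothing from Section 3. Section 5 gives two extensions and Section 6 closes the paper.

## 2. PROBLEM SPECIFICATION

**Definition 1** *Clustering.*

A clustering of a finite set $X$ of *items* is a graph on $X$ that is a disjoint union of cliques, called *clusters*.

**Definition 2** *MAP assignment.*

The input is a rational number $\hat p_{i,j}\in[0,1]$ for each unordered pair of distinct items. A graph $H=(X,F)$ has probability

$$P(H)=\prod_{\{i,j\}\in F}\hat p_{i,j}\prod_{\{i,j\}\notin F}(1-\hat p_{i,j}),$$

and $\hat P$ is $P$ conditioned on $H$ being a clustering. A MAP assignment is a clustering that maximises $\hat P$, or equivalently $P$.

This is the problem of [1, Section 4.3.1]. All our inputs have $\hat p_{i,j}<1$, so the edgeless clustering has positive probability and $\hat P$ is well defined.

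**Definition 3** *Colouring problem.*

Given a graph $G=(V,E)$ with $n$ vertices and an integer $1\le k\le n$, decide whether $G$ has a *proper $k$-colouring*, that is, a map $f:V\to\mathbb Z_k$ with $f(u)\ne f(v)$ for all $\{u,v\}\in E$.

Like the clique problem used in [1], this is one of Karp's original NP-complete problems [11]. Its NP-completeness is the only result that the main proof quotes.

## 3. REDUCTIONS FROM THE CLIQUE PROBLEM

### 3.1. Adding a large clique

The proof in [1] adds $N>\max\{2|E|+2,\,2|V|\}$ universal vertices to $G$. It argues, by the rearrangement inequality and a merging estimate, that they lie in one cluster together with a maximum clique of $G$.

Cao and Xu [5, Section 2] give a clean recent version with $|E|$ universal vertices. They bound the optimum, show by an exchange argument that twin vertices stay together, and extract a clique from the resulting cluster. They then check that the error in its size is less than one.

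### 3.2. Adding a single vertex

In the present notation, the reduction of [7, Theorem 3] and [8, Theorem 5.9] amounts to the following. Add a vertex $s$. Give probability $q$ to pairs containing $s$, probability $\frac12$ to edges of $G$, and probability $0$ to all other pairs. Among clusterings of positive probability only the degree of $s$ matters, so a MAP assignment puts $s$ with a maximum clique. The argument depends on the neutral value $\frac12$, which stops the other clusters from contributing.

## 4. GRAPH COLOURING APPROACH

The reductions above encode the answer in one cluster and must then outweigh or neutralise the others. We instead let every cluster encode an answer.

### 4.1. The reduction

**Theorem 1** *A polynomial time algorithm that finds a MAP assignment of $\hat P$ exists only if P = NP. For each fixed rational $q\in(\frac12,1)$, this holds even if the inputs are restricted to $\hat p_{i,j}\in\{0,q\}$.*

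*Proof.* Suppose $\mathsf A$ is such an algorithm. We claim that the following polynomial time procedure decides the colouring problem.

**Algorithm 1** *Inputs: $G=(V,E)$ with $n$ vertices, and $k$.*

1. Take $X=V\times\mathbb Z_k$. Say that distinct items $(u,a)$ and $(v,b)$ *clash* if $u=v$, or if $\{u,v\}\in E$ and $a=b$.
2. Run $\mathsf A$ with probability $0$ on clashing pairs and $q$ on all other pairs.
3. Accept if and only if every cluster returned has $n$ items.

A clustering with a clash inside a cluster has probability zero. A clash-free clustering with $e$ edges has $P=q^e(1-q)^{M-e}>0$, where $M$ is the number of non-clashing pairs. Since $q>1-q$, the output of $\mathsf A$ is a clash-free clustering with as many edges as possible.

Read $(v,a)$ as "$v$ has colour $a$". A clash-free cluster is then a proper colouring of some of the vertices of $G$. It has at most $n$ items, and if it has $n$ it colours all of $G$. So if the procedure accepts, $G$ is $k$-colourable.

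Conversely, let $f$ be a proper $k$-colouring. Its shifts

$$\{(v,\,f(v)+t):v\in V\},\qquad t\in\mathbb Z_k,$$

are clash-free and partition $X$. In this clustering every item has degree $n-1$, the most that any clash-free clustering allows. The output of $\mathsf A$ has at least as many edges, so its degrees all equal $n-1$ too, and the procedure accepts. ∎

### 4.2. Comparison and limitations

Relative to Section 3.1, the proof has no padding size to choose, no structural lemma about optimal clusterings and no error term. Relative to the triangle reductions, it starts from an unrestricted graph. It is simpler than every earlier proof of the two-valued statement that we know.

If a third probability is allowed, the reduction of Section 3.2 is about as short, and we do not claim to beat it in length. The gain over that reduction is that the special vertex and the neutral value are both removed, which gives the stronger statement. Two values is the minimum, since with a single value either the edgeless or the complete graph is a MAP assignment.

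Even the product with $\mathbb Z_k$ can be dropped if one quotes Holyer's theorem that 3-edge-colourability of cubic graphs is NP-complete [12]. Take the edges of a cubic graph as the items, and let two clash when they meet. Clash-free clusters are matchings, and a 3-edge-colouring is a partition into perfect matchings. By the same comparison of degrees, a MAP assignment is such a partition whenever one exists. We prefer Algorithm 1 because it rests on a more basic result.

## 5. EXTENSIONS

Write $\rho=q/(1-q)>1$.

### 5.1. Strictly positive probabilities

Hardness does not depend on exact zeros. Let $N=|X|$ and replace $0$ in Algorithm 1 by $\varepsilon=1/(1+\rho^{N^2})$, a rational number with $O(N^2)$ bits. A clustering with a clash inside a cluster is now at most $\rho^{\binom N2-N^2}<1$ times as probable as the edgeless clustering. The ratios between clash-free clusterings are unchanged. Hence the MAP assignments are the same as before.

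### 5.2. Sampling

Pacchiano and Williams also propose an MCMC sampler and suggest that its underlying process should mix quickly [1, Section 5.2]. Our instances rule out a worst-case polynomial guarantee for any sampler of $\hat P$, unless NP = RP. We use the standard method of making solutions carry most of the probability, as in [13].

**Theorem 2** *Fix a rational $q\in(\frac12,1)$. Suppose a randomised polynomial time algorithm samples within total variation distance $\frac14$ of $\hat P$ on all inputs with values in $\{0,q\}$. Then NP = RP.*

*Proof.* We decide 3-colourability, which is NP-complete [14]. Choose a constant integer $r\ge1$ such that

$$3\rho^{-r/2}+3n\rho^{-n/8}\le\tfrac12\quad\text{for all }n\ge r.$$

Given a graph $G_0$ with at least three vertices, let $G$ consist of $r$ disjoint copies of $G_0$, with $n$ vertices in total. Build the instance of Algorithm 1 for $G$ and $k=3$, and draw a sample. Accept if some cluster is clash-free and colours an entire copy of $G_0$. This never happens if $G_0$ is not 3-colourable.

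Suppose $G_0$ is 3-colourable, and let $H^*$ be the clustering given by the shifts of a proper 3-colouring of $G$. For a clash-free clustering $H$, let $s(x)$ be the size of the cluster containing $x$. Counting edges by degrees gives

$$\hat P(H)\le\frac{P(H)}{P(H^*)}=\prod_{x\in X}\rho^{-(n-s(x))/2}.$$

If $H$ is rejected, each cluster misses a vertex of every copy and so has at most $n-r$ items. Number the clusters in non-increasing order of size. Those after the third have at most $3n/4$ items, because $|X|=3n$. So the factor of $x$ is at most $\rho^{-r/2}$ if its cluster number is at most $3$, and at most $\rho^{-n/8}$ otherwise.

The map $X\to\{1,\dots,3n\}$ giving the cluster numbers determines $H$. Summing over all such maps bounds the total probability of rejected clusterings by

$$\left(3\rho^{-r/2}+3n\rho^{-n/8}\right)^{3n}\le\tfrac18 .$$

The sample is therefore accepted with probability at least $\frac78-\frac14>\frac12$. ∎

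## 6. CONCLUSIONS

The hardness theorem of [1], including its restriction to two probabilities, follows from the fact that the shifts of a proper colouring partition the set of vertex–colour pairs. The same instances make sampling hard. Both are worst-case results, and they leave open how difficult inference is when the probabilities are estimated from real time series.

## REFERENCES

[1] A. Pacchiano and O. J. Williams (2015), "Real time clustering of time series using triangular potentials", arXiv preprint.

[2] N. Bansal, A. Blum and S. Chawla (2004), "Correlation clustering", *Machine Learning* 56, 89–113.

[3] R. Shamir, R. Sharan and D. Tsur (2004), "Cluster graph modification problems", *Discrete Applied Mathematics* 144, 173–182.

[4] N. Grüttemeier and C. Komusiewicz (2018), "On the relation of strong triadic closure and cluster deletion", arXiv:1803.00807.

[5] Y. Cao and Y. Xu (2026), "Cluster deletion is as hard to approximate as vertex cover", arXiv:2608.04883.

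[6] C. Komusiewicz and J. Uhlmann (2012), "Cluster editing with locally bounded modifications", *Discrete Applied Mathematics* 160, 2259–2270.

[7] Y. Bachrach, P. Kohli, V. Kolmogorov and M. Zadimoghaddam (2011), "Optimal coalition structures in cooperative graph games", arXiv:1108.5248; short version in AAAI 2013.

[8] J. Garvardt and C. Komusiewicz (2026), "Clustering with locally bounded ignorance", arXiv:2605.13917.

[9] C. Berge (1973), *Graphs and Hypergraphs*, North-Holland.

[10] T. Bläsius, M. Katzmann and M. Wilhelm (2023), "Partitioning the bags of a tree decomposition into cliques", arXiv:2302.08870.

[11] R. M. Karp (1972), "Reducibility among combinatorial problems", in *Complexity of Computer Computations*, Plenum, 85–103.

[12] I. Holyer (1981), "The NP-completeness of edge-coloring", *SIAM Journal on Computing* 10, 718–720.

[13] M. R. Jerrum, L. G. Valiant and V. V. Vazirani (1986), "Random generation of combinatorial structures from a uniform distribution", *Theoretical Computer Science* 43, 169–188.

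[14] M. R. Garey, D. S. Johnson and L. Stockmeyer (1976), "Some simplified NP-complete graph problems", *Theoretical Computer Science* 1, 237–267.
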